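# Estimating Distribution Functions with Bounded Densities: A Sharp Dimension Threshold for the MISE Efficiency of the Empirical Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

In this article, we ask when smoothing improves the leading term of the mean integrated square error (MISE) of the empirical distribution function. We consider distributions on $[0,\infty)^d$ whose densities are bounded relative to a known reference distribution. We propose an estimator whose smoothing grows with the size of the observation, as for the gamma kernel, and derive finite-sample upper and lower bounds. For densities on the unit cube bounded by a constant $M>1$, the ratio of the minimax MISE to the maximal MISE of the empirical estimator is
$$\Phi\{(\log n-hd)/(\sigma\sqrt d)\}+o(1)\quad\text{as } d\to\infty,$$
where $h\approx1.081$ and $\sigma>0$. When $d/\log n$ tends to a finite limit above $1/h$, smoothing reduces the MISE by a power of $n$, and we obtain the optimal power. Bounding a fixed number of derivatives does not move the threshold. Product kernels with nonrandom bandwidths give no first-order minimax gain when the limit is below $1/\log(3/2)$. We also treat other product references with finite variance, density bounds $m^d$ on the cube, and univariate Pareto references with index tending to one.

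**Keywords:** Asymmetric kernels; Cumulative distribution; Minimax efficiency; Growing dimension.

## Introduction

Let $X_1,\dots,X_n$ be an i.i.d. sample from an unknown distribution $G$ on $[0,\infty)^d$. Write $S_G(y)=P(X_1>y)$, with the inequality taken in every coordinate, and let $S_n$ be the empirical version. An estimator $\hat S$ is judged by
$$\mathrm{MISE}(\hat S,G)=E_G\int\{\hat S(y)-S_G(y)\}^2dy .$$
For $d=1$ this is the MISE of $1-\hat S$ as an estimator of the cumulative distribution function (CDF). On the unit cube, reflecting the coordinates turns $S_G$ into a CDF.

Kernel estimators of a CDF go back to [1], and their advantage over $S_n$ was studied in [2, 3]. Following the gamma kernel density estimator [4], asymmetric kernel CDF estimators were proposed in [5, 6]. Mansouri, Sayyid Al-Farttosi, Mombeini and Chinipardaz [7] showed that the gamma kernel, whose variance at $x$ is about $bx$, lowers the MISE by a term of order $n^{-4/3}$. Multivariate estimators were studied in [8, 9], and second-order minimax bounds were obtained in [10]. All these gains are negligible relative to the MISE of $S_n$. This agrees with the asymptotic minimaxity of $S_n$ in fixed dimension [11–13]. For the related problem of estimating a kernel mean, spectral shrinkage was proposed in [14] and the minimax rate was found in [15]. To our knowledge, the point at which the first-order optimality of $S_n$ ends has not been located.

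In this paper we locate it for classes of bounded densities. We associate a random variable $N$ with each reference distribution. Under a nondegeneracy condition, $S_n$ is locally asymptotically minimax along a sequence of references exactly when $N/n\to0$ in probability. For densities on the cube bounded by a constant, this leads to the threshold $d\approx0.925\log n$. Beyond the threshold, smoothing changes the rate of convergence. Our estimator extends the variance rule $bx$ of the gamma kernel, with $x$ replaced by the volume $x_1\cdots x_d$.

Several tools come from earlier work. The filter is of Pinsker's type [16, 10], except that it varies with the observation. Its bias is bounded by the positive definite function method of [17], and the lower bounds use the van Trees method [18]. A central limit theorem for logarithms of tensor product eigenvalues appears in [19]. Counting eigenvalues gives only one of the two terms of our threshold; the other is the divergence that governs importance sampling [20]. The law of $N$ and the exponent in Theorem 3 are modelled on constructions in quantum hypothesis testing [21–23].

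The next section contains the general theory. We then compare estimators on the cube and treat heavy tails on the half-line. Four lemmas are proved in the Appendix.

For a class $\mathcal G$ of distributions, put
$$R_n(\mathcal G)=\inf_{\hat S}\sup_{G\in\mathcal G}\mathrm{MISE}(\hat S,G),\qquad \mathrm{eff}_n(\mathcal G)=\frac{R_n(\mathcal G)}{\sup_{G\in\mathcal G}\mathrm{MISE}(S_n,G)},$$
where the infimum is over all estimators. Given a known reference distribution $F$, we use the classes
$$\mathcal U(F,\eta)=\{G:(1-\eta)F\le G\le(1+\eta)F\},\qquad \mathcal B(F,M)=\{G:G\le MF\},$$
where the inequalities are between measures. Write $v(x)=x_1\cdots x_d$. Assumption 1 is always in force, and Assumption 2 is used where stated.

**Assumption 1:** $0<T=\int v\,dF<\infty$.

**Assumption 2:** $F=F_1^{\otimes d}$, where $F_1$ is a fixed distribution with a density and finite variance, and $M>1$ is fixed.

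## Asymptotic properties of the proposed estimator

Let $\mathcal H=L^2([0,\infty)^d)$, and let $I_x\in\mathcal H$ be the indicator of the box $[0,x)$. Then $\|I_x\|^2=v(x)$ and $S_G=\int I_x\,dG(x)$. For $\mathcal H$-valued functions write
$$\langle u,u'\rangle_P=\int\langle u,u'\rangle\,dP,\qquad \mathrm{var}_Pu=\|u\|_P^2-\Big\|\int u\,dP\Big\|^2 .$$
An estimator $n^{-1}\sum_iu(X_i)$ satisfies
$$n\,\mathrm{MISE}=\mathrm{var}_Gu+n\Big\|\int(u-I)\,dG\Big\|^2. \tag{1}$$

The operator $\Sigma=\int I_x\otimes I_x\,dF(x)$ has trace $T$. Let $\lambda_k$ be its positive eigenvalues, with orthonormal eigenfunctions $e_k$. The functions $\varphi_k(x)=\langle I_x,e_k\rangle/\sqrt{\lambda_k}$ are orthonormal in $L^2(F)$, and $I_x=\sum_k\sqrt{\lambda_k}\varphi_k(x)e_k$ for $F$-almost every $x$. The proposed estimator is
$$\hat S_b=n^{-1}\sum_{i=1}^nK_b(X_i),\qquad K_b(x)=\sum_k\Big(1-\frac{b\,v(x)}{\lambda_k}\Big)_+\langle I_x,e_k\rangle e_k . \tag{2}$$

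When $d=1$ and $F$ is uniform, $e_k$ is a cosine of frequency $\lambda_k^{-1/2}$. To first order, the multiplier in (2) is then that of a kernel with variance $2bx$. If a proper distribution is required, $\hat S_b$ may be projected onto $\{S_G:G\in\mathcal G\}$. This set is closed and convex for $\mathcal G=\mathcal U$ or $\mathcal B$, so the projection cannot increase the loss on the class.

Draw a pair $(x,k)$ from the probability measure
$$Q(dx,k)=T^{-1}\langle I_x,e_k\rangle^2F(dx),$$
and define
$$N=v(x)/\lambda_k,\qquad \Delta(b)=E\min(1,bN).$$
The marginals of $Q$ are $v\,dF/T$ and $(\lambda_k/T)$. Both $K_b(x)$ and $I_x-K_b(x)$ have squared norm at most $v(x)$, and
$$\|K_b\|_F^2\le T\{1-\Delta(b)\},\qquad \|I-K_b\|_F^2\le T\Delta(b). \tag{3}$$
The $k$th coefficient of $I_x-K_b(x)$ is $\sqrt{bv}\,\min(\sqrt{bv/\lambda_k},\sqrt{\lambda_k/(bv)})\,\varphi_k$. Hence Lemma 1 gives, for bounded $g$,
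$$\Big\|\int(I-K_b)g\,dF\Big\|^2\le b\int vg^2\,dF. \tag{4}$$
This bias bound requires no derivative of $g$. By (1), (3) and (4),
$$\sup_{G\in\mathcal B(F,M)}n\,\mathrm{MISE}(\hat S_b,G)\le MT\{1-\Delta(b)+Mnb\}. \tag{5}$$

**Theorem 1.** *Let $V=\int S_F(1-S_F)=T-\|S_F\|^2$. Parts a and b hold for all $n$, $d$, $b>0$ and $0<\eta<1$.*

*a. For every $G\in\mathcal U(F,\eta)$,*
$$n\,\mathrm{MISE}(\hat S_b,G)\le V-T\Delta(b)+T(\eta+2\sqrt b+4nb).$$

*b. We have*
$$nR_n(\mathcal U(F,\eta))\ge V-T\Delta(b)-T\{3\eta+(nb\eta^3)^{-1}\}.$$

*c. Let $d$ and $F$ vary arbitrarily with $n$, with $V/T$ bounded away from zero. Then*
$$\lim_{\eta\to0}\liminf_{n\to\infty}\mathrm{eff}_n(\mathcal U(F,\eta))=1$$
*if and only if $N/n\to0$ in probability.*

**Proof:** By (4) with $g=1$, we have $\|\int K_b\,dF\|^2\ge\|S_F\|^2-2\sqrt b\,T$. Thus (3) gives
$$\mathrm{var}_FK_b\le V-T\Delta(b)+2\sqrt b\,T.$$
On $\mathcal U(F,\eta)$ we have $\mathrm{var}_GK_b\le(1+\eta)\mathrm{var}_FK_b\le\mathrm{var}_FK_b+\eta T$, and the squared bias is at most $4bT$. This proves part a.

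For part b, write $K_b=\sum_k\gamma_kw_ke_k$ with $\gamma_k^2=\lambda_k/(4b)$. Since $4t(1-t)_+^2\le1$ for $t\ge0$, we have $w_k(x)^2\le\langle I_x,e_k\rangle^2/v(x)$ when $v(x)>0$. Hence $\sum_kw_k^2\le1$. For any distribution $P$ with $\int v\,dP<\infty$, Lemma 2 with $\psi=I$ and $z=K_b$ gives
$$nR_n(\mathcal U(P,\eta))\ge\mathrm{var}_PI-\|I-K_b\|_P^2-3\eta\int v\,dP-\frac{T}{nb\eta^3}. \tag{6}$$
Take $P=F$ and use (3).

For part c, the maximum of $n\,\mathrm{MISE}(S_n,G)$ over $\mathcal U(F,\eta)$ lies between $V$ and $(1+\eta)V$. Also, $N/n\to0$ in probability if and only if $\Delta(1/n)\to0$. In that case, part b with $b=1/(n\eta^4)$ gives $nR_n\ge V-T\{4\eta+o(1)\}$, which proves sufficiency.

Conversely, consider $(1-s)S_n+s\hat S_{1/n}$ with $s=\Delta(1/n)/8$. Variance is convex, and the squared bias is multiplied by $s^2$. The proof of part a therefore bounds $n\,\mathrm{MISE}$ by
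$$V-T\{\Delta(1/n)^2/16-\eta-2n^{-1/2}\},$$
which proves necessity. ∎

For a fixed $F$, the condition in part c always holds, in agreement with the classical theory. We now let the dimension grow. Under Assumption 2, let $N_1$ and $T_1$ correspond to $F_1$, and put $\sigma^2=\mathrm{var}(\log N_1)$ and
$$h=E\log N_1=\int\frac x{T_1}\log\frac x{T_1}\,dF_1(x)+\sum_k\frac{\lambda_k}{T_1}\log\frac{T_1}{\lambda_k}, \tag{7}$$
where the eigenvalues are those for $F_1$. Both constants are finite and positive by Lemma 4. Let $\Phi$ denote the standard normal CDF.

**Theorem 2.** *Suppose that Assumption 2 holds and $d\to\infty$.*

*a. Uniformly in $n$,*
$$\mathrm{eff}_n(\mathcal B(F,M))=\Phi\Big(\frac{\log n-hd}{\sigma\sqrt d}\Big)+o(1). \tag{8}$$
*The ratio of the maximal MISE of $\hat S_{1/(nd)}$ to that of $S_n$ has the same expansion.*

*b. For each $\varepsilon>0$ there is $c>0$ with the following property. If $d$ is large, $\log n\le(h-\varepsilon)d$ and $b=e^{-(h-\varepsilon/2)d}$, then the maximal MISE of $\hat S_b$ over $\mathcal B(F,M)$ is at most $e^{-cd}$ times that of $S_n$. The same comparison holds at each individual $G$ with $F/M\le G\le MF$.*

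**Proof:** The operator $\Sigma$ is a tensor power, so $Q$ is a product measure. Thus $\log N$ is a sum of $d$ independent copies of $\log N_1$. If $Y$ is an independent standard exponential variable, then
$$1-\Delta(b)=P\{\log N+Y\le\log(1/b)\}. \tag{9}$$
By the central limit theorem, this equals $\Phi[\{\log(1/b)-hd\}/(\sigma\sqrt d)]+o(1)$, uniformly in $b$.

Since $\int\sqrt{v/T}\,dF=(\int\sqrt{x/T_1}\,dF_1)^d\to0$, Lemma 3 applies. Use (5) with $b=1/(nd)$ and Lemma 3 with $b=d/n$. Part a follows because $\log d=o(\sqrt d)$.

For $0<t\le1$ we have $1-\Delta(b)\le E(bN)^{-t}$ and $\Delta(b)\le E(bN)^t$. By Lemma 4, $\log EN_1^t=th+O(t^2)$ near zero. Hence each $\delta>0$ has a $c>0$ such that
$$1-\Delta(e^{-(h-\delta)d})\le e^{-cd},\qquad \Delta(e^{-(h+\delta)d})\le e^{-cd}. \tag{10}$$
Part b follows from (5), (10) and Lemma 3. For its last assertion, note that $G\ge F/M$ implies $\mathrm{var}_GI\ge V/M$, and that $V\sim T$. ∎

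In part b we have $e^{-cd}\le n^{-c/h}$, so the gain is a power of $n$. To obtain the best power, we also optimize the way in which the smoothing depends on the observation. For $q\ge1$, put $\theta=1-1/q$ and
$$Z(q)=\inf_\omega\ \mathrm{tr}\Big\{\Big(\int I_x\otimes I_x\,\omega(x)^{-\theta}dF_1(x)\Big)^q\Big\}.$$
The infimum is over functions $\omega$ of one variable that are bounded below by a positive constant and satisfy $\int\omega\,dF_1=1$.

**Theorem 3.** *Under Assumption 2, for all $n$, $d$ and $q\ge1$,*
$$R_n(\mathcal B(F,M))\le2M^2\{Z(q)^d/n\}^{1/q}.$$
*If $d\to\infty$ and $d^{-1}\log n\to r\in(0,\infty)$, then*
$$\frac1d\log R_n(\mathcal B(F,M))\to\inf_{q\ge1}\frac{\log Z(q)-r}{q}.$$

**Proof:** *Upper bound.* Fix $\omega$, let $Z$ be the corresponding trace, and write $\omega(x)=\prod_j\omega(x_j)$ in dimension $d$. Here let $(\lambda_k,e_k)$ be the eigenpairs of $\int I\otimes I\,\omega^{-\theta}dF$. Then $\langle I_x,e_k\rangle=\sqrt{\lambda_k\omega^\theta}\,\varphi_k$ with $\varphi_k$ orthonormal in $L^2(F)$.

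Use (2) with $bv$ replaced by $t=b\omega^{1/q}$. Since $t\omega^\theta=b\omega$, Lemma 1 bounds the squared bias by $M^2b$. Only terms with $\lambda_k>t$ remain in the kernel, so its second moment is at most
$$M\sum_k\int(\lambda_k/t)^{q-1}\lambda_k\omega^\theta\varphi_k^2\,dF=Mb^{1-q}Z^d.$$
Take $b=(Z^d/n)^{1/q}$ and minimize over $\omega$.

*Reduction to finitely many cells.* Divide the half-line into $L\ge2$ intervals of equal $F_1$-probability. Let $\psi_1(x)$ be the $F_1$-average of $I$ over the interval containing $x$. Then $\|I-\psi_1\|_{F_1}\to0$ as $L\to\infty$. Redrawing each coordinate from $F_1$ within its interval maps $\mathcal B(F,M)$ into itself. By the last assertion of Lemma 2, we may therefore work with $\psi(x)=\bigotimes_j\psi_1(x_j)$.

For a positive $\omega$ that is constant on each interval and has mean one, put
$$Z_L(q,\omega)=\mathrm{tr}\Big\{\Big(\int\psi_1\otimes\psi_1\,\omega^{-\theta}dF_1\Big)^q\Big\}.$$
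Since $\int\omega^\theta dF_1\le1$, the Cauchy–Schwarz inequality shows that the largest eigenvalue here is at least $\|S_{F_1}\|^2$. Thus
$$Z_L^{1/q}\ge\|S_{F_1}\|^2. \tag{11}$$
The number $Z_L^{1/(2q)}$ is the Schatten $2q$-norm of $g\mapsto\int\psi_1\omega^{-\theta/2}g\,dF_1$. For $0<s<1$, use the weight $(1-s)\omega+s$ in $Z(q)$. The triangle inequality gives
$$Z(q)^{1/(2q)}\le(1-s)^{-1/2}Z_L^{1/(2q)}+s^{-1/2}\|I-\psi_1\|_{F_1}.$$
Taking $s=\|I-\psi_1\|_{F_1}$ for large $L$ and using (11), we obtain
$$q^{-1}\log Z_L(q,\omega)\ge q^{-1}\log Z(q)-\varepsilon_L, \tag{12}$$
where $\varepsilon_L\to0$ does not depend on $q$ or $\omega$.

*Choice of $q$ and $\omega$.* Fix $q_0>1$ and minimize $J=(\log Z_L-r)/q$ over $\omega$ and $1\le q\le q_0$. The minimum is attained. Indeed, when $q$ stays away from $1$, $J\to\infty$ as $\min\omega\to0$. When $q\to1$, the bound $\omega\le L$ shows that the lower limit of $J$ is at least its value at $q=1$. That value does not depend on $\omega$; if it is the minimum, choose $q=1$ and $\omega\propto\|\psi_1\|^2$.

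At the minimizer, let $(\lambda_k,e_k)$ be the positive eigenpairs, of which there are at most $L$. Define the probability measure
$$Q'(dx,k)=Z_L^{-1}\lambda_k^{q-1}\langle\psi_1(x),e_k\rangle^2\omega(x)^{-\theta}F_1(dx),$$
with expectation $E'$. Its $k$-marginal is $\lambda_k^q/Z_L$. The derivative of $\log Z_L$ in a direction $\dot\omega$ is $-q\theta E'(\dot\omega/\omega)$. Stationarity therefore shows that the $x$-marginal is $\omega\,dF_1$ when $q>1$. For $q=1$ this holds by our choice of $\omega$. Furthermore,
$$\partial_q\log Z_L=\ell:=E'\log(\lambda_k\omega^{-1/q}),\qquad \partial_qJ=(r-r')/q^2,$$
where
$$r'=\log Z_L-q\ell=E'\log(Z_L/\lambda_k^q)+E'\log\omega\le2\log L.$$
Consequently $r'\le r$ if $q=1$, $r'=r$ if $1<q<q_0$, and $r'\ge r$ if $q=q_0$.

*Lower bound.* Pass to $d$-fold products. Let $\mathcal K$ and $\mathcal E$ be the sets on which $\log\lambda_k$ and $\log\omega(x)$, respectively, are within $d^{2/3}$ of their $Q'$-means. Then $Q'(\mathcal E\times\mathcal K)\to1$. Put
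$$z(x)=1_{\mathcal E}(x)\sum_{k\in\mathcal K}\langle\psi(x),e_k\rangle e_k,\qquad B=e^{d(r'+\ell)}.$$
On $\mathcal E\times\mathcal K$ we have $\langle\psi,e_k\rangle^2dF=Be^{o(d)}dQ'$, uniformly. Using the two marginals of $Q'$, we obtain
$$\|z\|_F^2=Be^{o(d)},\qquad \sup_x\|z(x)\|^2\le Be^{dE'\log\omega+o(d)},\qquad |\mathcal K|\le e^{dE'\log(Z_L/\lambda_k^q)+o(d)},$$
where $E'$ still refers to one coordinate. Lemma 2 applies with $\gamma_k=\sup_x\|z(x)\|$ for $k\in\mathcal K$, and $\sum_k\gamma_k^2\le Be^{r'd+o(d)}$.

Take $\eta=\min(1/2,M-1)$ and $n'=\max(n,\lceil e^{(r'+\varepsilon)d}\rceil)$ with $\varepsilon>0$. Since $\psi(x)-z(x)$ is orthogonal to $z(x)$, the lemma gives
$$n'R_{n'}\ge(1-\eta)\{(1-\eta^2)\|z\|_F^2-\|S_F\|^2\}-Be^{-\varepsilon d+o(d)}.$$
Now $r'+\ell=q^{-1}\log Z_L+\theta r'>\log\|S_{F_1}\|^2$. For $q>1$ this follows from (11) and $r'\ge r>0$, and for $q=1$ it holds because $\psi_1$ is not constant. Hence $\|S_F\|^2$ is exponentially smaller than $B$, and $n'R_{n'}\ge Be^{-o(d)}$.

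Since $R_n\ge R_{n'}$, letting $\varepsilon\to0$ gives
$$\liminf\frac1d\log R_n\ge r'+\ell-\max(r,r')\ge J-\frac{2\log L}{q_0}.$$
Let $q_0\to\infty$ and then $L\to\infty$, and use (12). ∎

The choice $q=1$ gives the exponent of $S_n$. By Theorem 2, this choice is optimal for $r>h$ and is not optimal for $r<h$.

## Results

In this section we compare estimators on the unit cube. The comparisons are proved, and no simulation is used. Let $U$ be the uniform distribution on $[0,1]^d$. In one coordinate,
$$T_1=\tfrac12,\qquad \lambda_k=\frac4{\pi^2(2k-1)^2},\qquad \varphi_k(x)=\sqrt2\sin\{(k-\tfrac12)\pi x\}.$$
Equation (7) becomes
$$h=\log\frac{\pi^2}4-\frac12+\frac{16}{\pi^2}\sum_{k\ge1}\frac{\log(2k-1)}{(2k-1)^2}\approx1.081 .$$
The asymptotic threshold $d=(\log n)/h$ is about $5$ for $n=200$ and about $9$ for $n=20000$.

**Theorem 4.** *Fix $M>1$ and $\delta>0$, and let $d\to\infty$.*

*a. Fix an integer $s\ge1$ and $C_0>0$. Formula (8) remains true for the densities in $\mathcal B(U,M)$ whose partial derivatives of orders $1,\dots,s$ are bounded by $C_0$ in absolute value.*

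*b. Suppose that $\log n\ge\{\log(3/2)+\delta\}d$. Consider any product kernel estimator $n^{-1}\sum_i\prod_jA_j(X_{ij},y_j)$, where the $A_j$ are nonrandom square-integrable functions that may depend on $n$ and $d$. Its maximal MISE over $\mathcal B(U,M)$ is at least $1-o(1)$ times that of $S_n$.*

*c. Fix $m>1$. Put $D(a)=\log(a+1)-a/(a+1)$, and let $a$ be the smallest number in $[1,\infty)$ with $D(a)\ge\log m$. Let $j_k$ be the positive zeros of the Bessel function $J_{-a/(a+1)}$, and put*
$$p_k=\frac4{(a+1)j_k^2},\qquad h(m)=D(a)-\log m-\sum_kp_k\log p_k .$$
*Then $\mathrm{eff}_n(\mathcal B(U,m^d))$ tends to one if $\log n\ge\{h(m)+\delta\}d$. It is exponentially small in $d$ if $\log n\le\{h(m)-\delta\}d$.*

**Proof:** *Part a.* The upper bound (5) still applies. For the lower bound, let $\chi$ be a smooth function with values in $[0,1]$, equal to one below $-0.2$ and to zero above $-0.1$. Put $\zeta(x)=\chi(d^{-1}\sum_j\sin2\pi x_j)$. The mean of $\sin2\pi x$ is $0$ under the uniform density and $-1/\pi$ under the density $2x$. Hence $\int\zeta\,dU\to0$ and $\int v\zeta\,dU\sim T$.

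Take $\eta=d^{-4s-1}$. Let $P$ have density $p=c+\{M/(1+\eta)-c\}\zeta$, where $c\in(0,1]$ makes the total mass one. Then $\mathcal U(P,\eta)\subset\mathcal B(U,M)$, and $\mathrm{var}_PI\sim MT$ by Lemma 3. The function $p$ is periodic, and its partial derivatives of orders $1,\dots,s$ are $O(1/d)$.

Add to each coordinate, modulo one, $d^{-4}$ times an independent variable with a fixed infinitely differentiable density supported in $[-1,1]$. For $G\in\mathcal U(P,\eta)$, the resulting density is at most $M$, and its derivatives of these orders are $O(1/d)+O(\eta d^{4s})=o(1)$. It therefore belongs to the smooth class for large $d$.

The corresponding function in Lemma 2 is $\psi=\bigotimes_j\psi_1(x_j)$, with $\int_0^1\|\psi_1(x)-I_x\|^2dx\le3d^{-4}$. Consequently
$$\|\psi-I\|_U\le\sqrt T\{(1+\sqrt6\,d^{-2})^d-1\}=o(\sqrt T).$$
Thus the right side of (6), less $o(T)$, is a lower bound for $nR_n$ on the smooth class. With $b=d/(n\eta^3)$, this gives $nR_n\ge MT\{1-\Delta(b)-o(1)\}$, and $\log(nb)=O(\log d)$. Finally, $n\,\mathrm{MISE}(S_n)$ at the perturbed $P$ is at least $\mathrm{var}_P\psi\sim MT$. Formula (8) follows from (9) as before.

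*Part b.* Write the kernel as $u=\bigotimes_ju_j(x_j)$. We may assume that its maximal MISE is at most $MT/n$, where $T=2^{-d}$. Its squared bias is then at most $\beta^23^{-d}$, where $\beta^2=M(3/2)^d/n$ is exponentially small.

Let $S^\circ(y)=(1-y)_+$, so that $\|S^\circ\|^2=1/3$, and put $c_j=3\langle\int_0^1u_j\,dx,S^\circ\rangle$. Pairing the bias at $U$ with $(S^\circ)^{\otimes d}$ gives $|\prod_jc_j-1|\le\beta$. We may rescale the factors, without changing $u$, so that all $c_j$ equal the same $c>0$. Put $r_j=c^{d-1}u_j-I$.

Take a density $g(x_j)\le M$, and pair its bias with $3S^\circ$ in each of the other coordinates. This gives $\|\int r_jg\,dx\|\le\beta$. Each $\varphi_k$ is a linear combination of two such densities, with coefficients bounded in terms of $M$. Hence $\|\int r_j\varphi_k\,dx\|\le C\beta$. Splitting the following sum at $k=\lceil1/\beta\rceil$ and applying the Cauchy–Schwarz inequality to both pieces gives
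$$|\langle r_j,I\rangle_U|=\Big|\sum_k\sqrt{\lambda_k}\Big\langle\int r_j\varphi_k\,dx,e_k\Big\rangle\Big|\le C\sqrt\beta\,(1+\|r_j\|_U).$$
It follows that $\|I+r_j\|_U^2\ge\frac12(1+\|r_j\|_U^2-C\sqrt\beta)$.

The risk bound at $U$ gives $\|u\|_U^2=O(T)$. Since $c^{d(d-1)}\to1$ and $d\sqrt\beta\to0$, multiplying the last inequalities over $j$ shows that the $\|r_j\|_U$ are uniformly bounded. Therefore
$$\langle u,I\rangle_U=c^{-d(d-1)}\prod_j\{\tfrac12+O(\sqrt\beta)\}\sim T.$$

Let $A=\{v>T\}$. By Lemma 3 and the Cauchy–Schwarz inequality, $A^c$ contributes $o(T)$ to this inner product. Thus $\int_A\|u\|^2dU\ge\{1-o(1)\}T$. Let $G$ have density $M$ on $A$ and constant density elsewhere on the cube. Then $\|\int u\,dG\|\le\|S_G\|+\beta3^{-d/2}=o(\sqrt T)$, so $\mathrm{var}_Gu\ge\{1-o(1)\}MT$.

*Part c.* Construct $K_b$ from the reference $F_1(dx)=ax^{a-1}dx$ on $[0,1]$. Its eigenvalue problem is
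$$-\lambda\varphi''=ax^{a-1}\varphi,\qquad \varphi(0)=\varphi'(1)=0.$$
The solutions are $\sqrt x\,J_{1/(a+1)}(j_kx^{(a+1)/2})$, and $\lambda_k/T_1=p_k$. Put
$$v_*=e^{-d/(a+1)},\qquad M'=\frac{m^d}{a^dv_*^{a-1}},\qquad W=M'T=v_*e^{d\{\log m-D(a)\}}.$$
With $h$ given by (7) for this reference, substitution gives $hd-\log M'=h(m)d$.

Fix a small $\varepsilon>0$. Let $A$ be the whole cube if $a=1$. If $a>1$, then $W=v_*$, and we let $A=\{v\ge v_*e^{-\varepsilon d}\}$. In both cases every $G\in\mathcal B(U,m^d)$ satisfies
$$G\le M'e^{a\varepsilon d}F\ \text{ on }A,\qquad \int_{A^c}v\,dG\le We^{-\varepsilon d}. \tag{13}$$

We claim that $\bar V=\sup_G\mathrm{var}_GI\ge We^{-o(d)}$. The set $\mathcal E=\{|\log(v/v_*)|\le d^{2/3}\}$ has probability tending to one under the density $(a+1)^dv^a$. Hence $U(\mathcal E)=e^{-dD(a)+o(d)}$. Put mass $\frac12\min\{1,m^dU(\mathcal E)\}$ uniformly on $\mathcal E$ and the rest uniformly on the cube. This distribution belongs to the class for large $d$. For independent $X$ and $X'$ drawn from it,
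$$\mathrm{var}_GI=\tfrac12E\|I_X-I_{X'}\|^2\ge\tfrac12E|v(X)-v(X')|.$$
The claim follows because $d^{-1}\log v\to-1$ in $U$-probability.

Suppose that $\log n\le\{h(m)-\delta\}d$, and take $b=e^{-(h-\delta/2)d}$. Use the kernel $K_b$ on $A$ and $I$ on $A^c$. By (3), (4) and (13),
$$n\,\mathrm{MISE}\le W\big[e^{-\varepsilon d}+e^{a\varepsilon d}\{1-\Delta(b)\}+e^{2a\varepsilon d}nbM'\big].$$
Here $nbM'\le e^{-\delta d/2}$. By (10), the bracket is exponentially small if $\varepsilon$ is small enough.

Suppose instead that $\log n\ge\{h(m)+\delta\}d$. Take $b=e^{-(h+\delta/2)d}$ and $\eta=e^{-2a\varepsilon d}$. Choose $G$ in the class with $\mathrm{var}_GI\sim\bar V$, and put $P=(1-2\eta)G+2\eta U$. For large $d$ we have $\mathcal U(P,\eta)\subset\mathcal B(U,m^d)$, and $\mathrm{var}_PI\sim\bar V$. The three subtracted terms in (6) total at most
$$W\big[e^{-\varepsilon d}+e^{a\varepsilon d}\Delta(b)+6e^{-a\varepsilon d}+e^{6a\varepsilon d-\delta d/2}\big].$$
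By (10), this is $o(\bar V)$ if $\varepsilon$ is small enough. ∎

Suppose that $d/\log n$ converges to a number strictly between $1/h\approx0.925$ and $1/\log(3/2)\approx2.466$, with $h$ as for the uniform reference. Then estimator (2) lowers the maximal MISE over $\mathcal B(U,M)$ by a power of $n$. In the same range, products of gamma, beta or symmetric kernels with nonrandom bandwidths cannot lower even its leading constant.

## Estimation of a heavy-tailed distribution on the half-line

The application in [7] concerns household expenditure, and Pareto tails are a common model for data of this kind. For such tails, a first-order gain is possible already when $d=1$.

**Theorem 5.** *Let $d=1$, $S_F(x)=(1+x)^{-\alpha}$, and fix $M>1$. As $\alpha\downarrow1$, uniformly in $n$,*
$$\mathrm{eff}_n(\mathcal B(F,M))=1-n^{-(\alpha-1)}+o(1).$$

**Proof:** Here $T=1/(\alpha-1)$ and $\int\sqrt x\,dF$ is bounded, so Lemma 3 applies. We first find the limit law of $(\alpha-1)\log N$. We have
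$$E\frac{bN}{1+bN}=\int\kappa(x)\frac{x\,dF(x)}T,\qquad \kappa(x)=b\langle I_x,(\Sigma+bx)^{-1}I_x\rangle=\sup_{e\ne0}\frac{b\langle I_x,e\rangle^2}{\langle e,(\Sigma+bx)e\rangle}\le1 .$$
Fix $0<\varepsilon<1$ and put $p=F([x,(1+\varepsilon)x])$. Averaging $I$ over this interval gives
$$|\langle I_x,e\rangle|\le\sqrt{\langle e,\Sigma e\rangle/p}+\sqrt{\varepsilon x}\,\|e\|.$$
This inequality and the choice $e=1_{[\varepsilon x,x)}$ yield
$$\frac{(1-\varepsilon)^2b}{b+S_F(\varepsilon x)}\le\kappa(x)\le\frac bp+\varepsilon.$$
For fixed $\varepsilon$ and $x\ge1$, both $p$ and $S_F(\varepsilon x)$ are of exact order $(1+x)^{-\alpha}$.

Direct integration shows that $y=(\alpha-1)\log(1+x)$ converges to a standard exponential variable under $x\,dF/T$. Take $b=e^{-\tau/(\alpha-1)}$ with $\tau>0$. Then $\kappa\to0$ for $0<y<\tau$ and $\kappa\to1$ for $y>\tau$, locally uniformly. Hence $E\{bN/(1+bN)\}\to e^{-\tau}$.

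This expectation equals $P\{(\alpha-1)(\log N+\Lambda)>\tau\}$ for an independent standard logistic variable $\Lambda$. So $(\alpha-1)\log N$ is asymptotically standard exponential. Now apply (9), using (5) with $b=(\alpha-1)/n$ and Lemma 3 with $b=1/\{(\alpha-1)n\}$. ∎

## Appendix

**Lemma 1.** Let $(\varphi_k)$ be orthonormal in $L^2(F)$, let $\lambda_k>0$, and let $t$ be a nonnegative measurable function. For $f\in L^2(F)$,
$$\sum_k\Big(\int\min\big(\sqrt{t/\lambda_k},\sqrt{\lambda_k/t}\big)\varphi_kf\,dF\Big)^2\le\int f^2dF.$$

**Proof.** We may assume that $f=0$ where $t=0$. If $C$ is a standard Cauchy variable, the minimum equals $e^{-|\log(t/\lambda_k)|/2}=E(t/\lambda_k)^{iC/2}$. By Jensen's inequality, the $k$th term is at most $E|\int t^{iC/2}f\varphi_k\,dF|^2$. Sum over $k$ and apply Bessel's inequality. ∎

**Lemma 2.** Let $P$ be a probability measure, $\psi\in L^2(P;\mathcal H)$ and $0<\eta<1$. Let $z(x)=\sum_k\gamma_kw_k(x)e_k$, where the $e_k$ are orthonormal, $\sum_k\gamma_k^2<\infty$ and $\sum_kw_k(x)^2\le1$. Every estimator $\hat\mu$ of $\mu(G)=\int\psi\,dG$ satisfies
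$$\sup_{G\in\mathcal U(P,\eta)}nE_G\|\hat\mu-\mu(G)\|^2\ge(1-\eta)(\mathrm{var}_P\psi-\Gamma)-\frac{4\sum_k\gamma_k^2}{n\eta^3},$$
where
$$\Gamma=\int\big\{\|\psi-z\|^2+\eta|\langle\psi-z,z\rangle|+\eta^2\|z\|^2\big\}\,dP.$$
Suppose also that $\psi(x)=E(I_{X^*}\mid X=x)$ for a Markov kernel taking $X\sim G$ to $X^*\sim G^*$. Then the same lower bound holds for $nR_n(\mathcal G)$ whenever $\mathcal G$ contains $G^*$ for all $G\in\mathcal U(P,\eta)$.

**Proof.** By $L^2(P)$ approximation, we may assume that there are finitely many indices $k$. We may also assume that the maximal risk is finite. Let $\xi=(\xi_k)$ have the standard normal density $\pi$. Let $s_\xi(x)$ and $c_\xi(x)$ be the sine and cosine of $\sqrt\eta\sum_k\xi_kw_k(x)$. Then
$$g_\xi=1+\frac\eta2\Big(s_\xi-\int s_\xi\,dP\Big)$$
is the $P$-density of a distribution $G_\xi\in\mathcal U(P,\eta)$. With $\tau=\eta^{3/2}/2$, its derivative in $\xi_k$ is $\tau(c_\xi w_k-\int c_\xi w_k\,dP)$.

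Draw the sample from $G_\xi$ given $\xi$, and put
$$Y=\sum_k\gamma_ke_k\,\frac{\partial}{\partial\xi_k}\log\Big\{\pi(\xi)\prod_ig_\xi(X_i)\Big\}.$$
The density $g_\xi$ and its derivatives are bounded, so integration by parts in each $\xi_k$ gives
$$E\langle\hat\mu-\mu(G_\xi),Y\rangle=\tau E\,\mathrm{cov}_P(\psi,c_\xi z),$$
where $\mathrm{cov}_P$ is the bilinear form of $\mathrm{var}_P$. Given $\xi$, the likelihood scores are independent with mean zero, and $g_\xi\ge1-\eta$. Therefore
$$E\|Y\|^2\le\sum_k\gamma_k^2+\frac{n\tau^2}{1-\eta}E\,\mathrm{var}_P(c_\xi z).$$
Use $\|u\|^2\ge2t\langle u,Y\rangle-t^2\|Y\|^2$ with $t=(1-\eta)/(n\tau)$. This yields
$$nE\|\hat\mu-\mu(G_\xi)\|^2\ge(1-\eta)\{\mathrm{var}_P\psi-E\,\mathrm{var}_P(\psi-c_\xi z)\}-\frac{\sum_k\gamma_k^2}{n\tau^2}.$$
For each $x$, we have $E(1-c_\xi)\le\eta/2$ and $E(1-c_\xi)^2\le\eta^2$. Hence $E\,\mathrm{var}_P(\psi-c_\xi z)\le E\|\psi-c_\xi z\|_P^2\le\Gamma$, which proves the bound.

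For the last assertion, $S_{G^*}=\mu(G)$, and a sample from $G^*$ can be simulated from a sample from $G$. Averaging an estimator over the simulation does not increase its risk. ∎

**Lemma 3.** Fix $M>1$, and consider a sequence of references with $\rho=\int\sqrt{v/T}\,dF\to0$. Put $A=\{v>T\}$. Then $F(A)\le\rho$, $\int_{A^c}v\,dF\le\rho T$, and $\|S_G\|\le M\rho\sqrt T$ on $\mathcal B(F,M)$. The maximum of $n\,\mathrm{MISE}(S_n,G)$ over this class is asymptotic to $MT$. If $nb\to\infty$, then
$$nR_n(\mathcal B(F,M))\ge MT\{1-\Delta(b)-o(1)\}.$$

**Proof.** The first three bounds follow from $1\le\sqrt{v/T}$ on $A$, $v\le\sqrt{vT}$ on $A^c$, and $\|S_G\|\le\int\sqrt v\,dG$.

Let $\eta\to0$. Let $P$ have $F$-density $M/(1+\eta)$ on $A$ and a constant $F$-density on $A^c$. This constant eventually lies in $(0,1]$, so $\mathcal U(P,\eta)\subset\mathcal B(F,M)$. The first three bounds give $\mathrm{var}_PI\sim MT$, while $\mathrm{var}_GI\le MT$ throughout the class. Finally, choose $\eta=(nb)^{-1/4}$ and apply (6), using $\|I-K_b\|_P^2\le MT\Delta(b)$. ∎

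**Lemma 4.** Under Assumption 2, $EN_1^t<\infty$ for $-1\le t\le1/8$, and $h,\sigma>0$.

**Proof.** Arrange the eigenvalues in decreasing order. Since $\sum_k\langle I_x,e_k\rangle^2\le x$, we have $EN_1^{-1}\le\lambda_1/T_1\le1$.

The sum $\sum_{k>L}\lambda_k$ is at most the mean squared distance from $I_X$, $X\sim F_1$, to any $L$-dimensional subspace. Using the span of $I_{j/\sqrt L}$, $1\le j\le L$, gives
$$\sum_{k>L}\lambda_k\le L^{-1/2}+E\big(X1_{\{X>\sqrt L\}}\big)=O(L^{-1/2}).$$
Thus $\lambda_k=O(k^{-3/2})$. By the Cauchy–Schwarz inequality,
$$(EN_1^{1/8})^2\le T_1^{-2}\int x^{5/4}dF_1\sum_k\lambda_k^{3/4}<\infty.$$

The first term in (7) is positive by Jensen's inequality, and the second is nonnegative. Finally, $N_1=x/\lambda_k$ is not constant, because $x$ has a density and $k$ is discrete. ∎
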